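# Predicting the Loss of Synchronization in Lossless Power Systems: Sharp Bounds for the Variance Metric and Hardness of Improving It

Claude

*Autonomous unpublished manuscript*

## Abstract

The variances of the phase angle differences in the linearized swing equations have been proposed as a metric for synchronization stability. We determine how well this metric predicts an actual loss of synchronization, and how much better any efficiently computable metric can do. We consider lossless networks with $n$ nodes and a uniform disturbance-damping ratio. Let $\sigma^2$ be the largest line variance, and let $\tau$ be the time at which the nonlinear system leaves the region of attraction. For unloaded networks in the small-noise limit, $\sigma^2\ln\mathbb E\tau$ lies between $2$ and $2(n-1)$, and both constants are sharp. The upper bound drops to $9\sqrt n$ for identical lines. It drops to $2.81$ if a cycle-space coefficient of the line with the largest variance exceeds the sharp threshold $0.8215\ldots$. Our main result is that it is NP-hard to approximate the exponent of $\mathbb E\tau$, or the critical energy of the energy function method, within a factor $n^{1-\varepsilon}$. This holds for unloaded networks of maximum degree three. For unloaded networks with identical lines, the factor is $n^{1/2-\varepsilon}$. Thus, unless P = NP, no polynomial-time metric improves on the worst-case accuracy of the variance by a power of $n$.

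## 1 Introduction

Fluctuating generation and demand keep a power system in motion around its synchronous state. An unusually large excursion can carry the state out of the region of attraction. A useful stability metric should indicate how long this takes to happen, and it should be computable for large networks.

Wang et al. (2021) proposed the stationary variances of the linearized system as such a metric. For a uniform disturbance-damping ratio, they expressed the line variances through the cycle space of the network, and they regarded the lines of large variance as vulnerable. Wu et al. (2023) derived further formulas. Tyloo et al. (2019) combined a linearized variance with the distance to a saddle point to estimate escape times, and tested the estimate numerically.

In the nonlinear system, escape under weak noise is governed by an energy barrier (Freidlin and Wentzell, 2012). This has been studied for oscillator rings by DeVille (2012) and Berglund et al. (2024), and for power networks by Schäfer et al. (2017). The critical energy of the closest unstable equilibrium point method plays the same role in transient stability analysis (Chiang and Thorp, 1989). Tractable but conservative stability certificates are given by Vu and Turitsyn (2016) and Chertkov (2026).

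The closest hardness result is that of Taylor (2015). By a reduction from Partition, he showed that deciding whether a weighted Kuramoto network has a second stable state is NP-hard. That result concerns the existence of an equilibrium at any energy, and makes no statement on approximating the barrier. For general polynomial systems, related hardness results are due to Ahmadi and Hall (2026) and Bhattacharjee (2026). We know of no earlier inapproximability result for the energy barrier of the swing equations.

In this paper, we compare the largest line variance with the *stability margin*, by which we mean the critical energy or the small-noise exponent of the mean exit time. For lossless networks with a uniform disturbance-damping ratio, the contributions are the following.

(i) We give sharp bounds on the margin in terms of the largest variance. For unloaded networks, they determine the margin within a factor $n-1$, and within $4.5\sqrt n$ if the lines are identical.

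(ii) For unloaded networks, we find the exact threshold in the cycle-space formula above which the factor is bounded independently of $n$.

(iii) We prove that improving either factor in (i) by a power of $n$ is NP-hard. Under the exponential time hypothesis, only a polylogarithmic improvement is possible.

Section 2 formulates the problem. Sections 3, 4 and 5 prove (i), (ii) and (iii). Section 6 gives two examples, and Section 7 concludes.

## 2 Models and problem formulation

### 2.1 The nonlinear stochastic model

The network is a connected simple graph with $n\ge2$ nodes and line capacities $l_e>0$. For a vector $x$ and a line $e=(i,j)$, write $x_e=x_i-x_j$. The dynamics are

$$
\mathrm d\delta_i=\omega_i\,\mathrm dt,\qquad
m_i\,\mathrm d\omega_i=\Big(P_i-d_i\omega_i-\sum_jl_{ij}\sin(\delta_i-\delta_j)\Big)\mathrm dt+b_i\,\mathrm d\mu_i ,
$$

where $m_i,d_i>0$, $\sum_iP_i=0$, and the $\mu_i$ are independent standard Brownian motions.

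**Assumption 2.1.** The ratio $b_i^2/d_i$ has the same value $\eta>0$ at all nodes. There is a synchronous state $(\delta^*,0)$ with $|\delta_e^*|\le\gamma<\pi/2$ for all lines.

The network is *unloaded* if $P=0$. In that case we take $\delta^*=0$ and $\gamma=0$.

The *weight* of line $e$ is $w_e=l_e\cos\delta_e^*$. We regard $x=\delta-\delta^*$ as a real vector modulo a common shift of all its entries. Put $M=\operatorname{diag}(m_i)$, $D=\operatorname{diag}(d_i)$ and

$$
U(x)=\sum_ew_e\big[1-\cos x_e-\tan\delta_e^*\,(x_e-\sin x_e)\big],\qquad H(x,\omega)=U(x)+\tfrac12\omega^\top M\omega .
$$

The system becomes

$$
\mathrm dx=\omega\,\mathrm dt,\qquad M\,\mathrm d\omega=-(D\omega+\nabla U(x))\,\mathrm dt+\sqrt\eta\,D^{1/2}\mathrm d\mu . \tag{1}
$$

### 2.2 The variance metric

Let $L$ be the Laplacian matrix with weights $w_e$. Wang et al. (2021, Section 4) show that, in the linearization of (1), the stationary variance of $x_e$ is

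$$
\sigma_e^2=\frac{\eta}{2w_e}\rho_e,\qquad \rho_e=1-\sum_kX_{k,e}^2 ,
$$

where the vectors $X_k$ form an orthonormal basis of the weighted cycle space. For a *single line*, that is, a line on no cycle, $\rho_e=1$. Equivalently, $\sigma_e^2=\eta r_e/2$, where $r_e=\rho_e/w_e$ is the effective resistance:

$$
1/r_e=\min\{x^\top Lx:\ x_e=1\}. \tag{2}
$$

We write $r=\max_er_e$, so that the largest variance is $\sigma^2=\eta r/2$.

### 2.3 Problem formulation

Let $\mathcal A$ be the region of attraction of the origin for (1) without noise. Let $\tau$ be the first exit time from $\mathcal A$ of the solution of (1) started at the origin.

**Definition 2.2.** The *stability margin* $S$ is any one of the three numbers

$$
\inf_{\partial\mathcal A}H,\qquad \liminf_{\eta\to0}\frac\eta2\ln\mathbb E\tau,\qquad \limsup_{\eta\to0}\frac\eta2\ln\mathbb E\tau .
$$

The first number is the critical energy. All results below hold for each of the three. For the last two, $rS$ is the corresponding limit of $\sigma^2\ln\mathbb E\tau$.

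We say that $\widehat S$ *approximates $S$ within a factor $f$* if $\widehat S\le S\le f\widehat S$.

**Problem 2.3.** Within which factor does the largest variance determine $S$? Can a polynomial-time metric achieve a much smaller factor?

## 3 Bounds of the stability margin

We first reduce the problem to the geometry of $U$. For $h>0$, let $\Omega_h$ be the connected component of $\{U<h\}$ that contains $0$. Call a point $z$ *trapped* if, for some $h'>U(z)$, no path in $\{U<h'\}$ joins $z$ to $0$. Define

$$
\begin{aligned}
\Delta^-&=\sup\{h:\ \overline{\Omega_h}\text{ is bounded and contains no critical point of }U\text{ other than }0\},\\
\Delta^+&=\inf\{h:\ \Omega_h\text{ contains a trapped point}\}.
\end{aligned}
$$

**Lemma 3.1.** Under Assumption 2.1, $\Delta^-\le S\le\Delta^+$.

This is a form of the classical Arrhenius law. Because the noise is degenerate and the critical points may be degenerate too, we give a proof in the Appendix.

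**Theorem 3.2.** Let Assumption 2.1 hold, and put $c_\gamma=2-(\pi-2\gamma)\tan\gamma>0$.

(i) We have $c_\gamma\le rS\le2(n-1)$. The lower bound is attained. The upper bound is best possible for every $n$, even for unloaded networks.

(ii) If all weights are equal, then $rS\le9\sqrt n$.

*Proof:* **Lower bound.** We use a sector estimate of the type used by Vu and Turitsyn (2016). Put $t_\gamma=\pi-2\gamma$. The term of line $e$ in $U$ has derivative $2l_e\cos(\delta_e^*+x_e/2)\sin(x_e/2)$. This has the sign of $x_e$ when $|x_e|<t_\gamma$. Considering $x^\top\nabla U(x)$, we obtain

$$
\nabla U(x)=0\ \text{ and }\ \max_e|x_e|<t_\gamma\quad\Longrightarrow\quad x=0. \tag{3}
$$

The same term is at least $w_eg(|x_e|)$, where $g(t)=1-\cos t-\tan\gamma\,(t-\sin t)$. The function $g$ increases on $[0,t_\gamma]$, and $g(t_\gamma)=c_\gamma$. Its second derivative $\cos(t+\gamma)/\cos\gamma$ decreases on this interval. Hence so does $g(t)/t^2=\int_0^1(1-s)g''(st)\,\mathrm ds$.

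If $\max_e|x_e|=t_\gamma$, it follows from (2) that

$$
U(x)\ge c_\gamma t_\gamma^{-2}\,x^\top Lx\ge c_\gamma/r .
$$

For $h<c_\gamma/r$, the set $\overline{\Omega_h}$ therefore lies in the bounded region $\max_e|x_e|<t_\gamma$. By (3), $\Delta^-\ge c_\gamma/r$.

**Upper bound.** Let $\lambda$ be the least total weight of a cut, and let $v$ be the indicator vector of one side of such a cut. There is a constant $\Phi$ such that, for $0\le t\le2\pi$,

$$
U(\pm tv)=\lambda(1-\cos t)\mp\Phi\,(t-\sin t).
$$

For one choice of sign, this is at most $2\lambda$. The endpoint $\pm2\pi v$ is a strict local minimum different from $0$, so it is trapped. Thus

$$
\Delta^+\le2\lambda. \tag{4}
$$

Now send a unit current between the ends of a line $e$, using the weights as conductances. The node potentials span an interval of length $r_e$. Between two consecutive potential values lies a cut that carries the whole current in one direction. The gap between these values is therefore at most $1/\lambda$. This standard argument gives $r_e\le(n-1)/\lambda$, and so $rS\le2(n-1)$.

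**Equal weights.** Scale the weights to one, so that $r\le1$ and every degree is at least $\lambda$. For the unit current above, at most one unit enters any node and at most one unit leaves it. Hence each node has at least $\lambda/2$ neighbours whose potentials differ from its own by less than $4/\lambda$.

Normalize the potentials to the interval $[0,r_e]$. For each integer $0\le k\le\lambda r_e/9$, some node has its potential in $[9k/\lambda,(9k+1)/\lambda]$. The sets of neighbours just described are disjoint for these nodes. Thus $n\ge\lambda^2r_e/18$. By (4),

$$
rS\le2\lambda r\le2\sqrt{\lambda^2r}\le2\sqrt{18n}<9\sqrt n .
$$

**Sharpness.** For two nodes with $\delta_e^*=\gamma$, the segment from $x_e=0$ to $x_e=2\pi$ shows that $\Delta^+\le w_ec_\gamma=c_\gamma/r$. For $n=2$ and $\gamma=0$, the two bounds coincide.

For $n\ge3$, take an unloaded ring with $n-1$ lines of capacity one and one line of capacity $\epsilon$. Then $r\to n-1$ as $\epsilon\to0$. Fix $h<2$. On $\overline{\Omega_h}$, the angles of the unit lines stay a fixed distance inside $(-\pi,\pi)$. At a critical point each of these lines carries a flow of at most $\epsilon$, so all angles are $O(\epsilon)$. By (3), $\Delta^-\ge h$ for small $\epsilon$. $\square$

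For unloaded networks, the number $2/r=\eta/\sigma^2$ thus approximates $S$ within a factor $n-1$. For identical lines the factor is $4.5\sqrt n$.

## 4 The role of the cycle space

A single line is vulnerable, because $S\le2w_e=2/r_e$ by (4). We now determine how far this extends to lines that lie on cycles.

The function $\sin\theta/\theta$ has its minimum on $(0,\infty)$ at the unique point $\theta_*=4.4934\ldots$. Put

$$
k_*=-\frac{\sin\theta_*}{\theta_*}=-\cos\theta_*=0.21723\ldots,\qquad \rho_*=\frac1{1+k_*}=0.82153\ldots .
$$

The constant $k_*$ is familiar from a Josephson junction shunted by a linear inductor (Barone and Paternò, 1982). The point of the next theorem is that the same threshold applies when the rest of the network is arbitrary and nonlinear.

**Theorem 4.1.** Consider unloaded networks under Assumption 2.1.

(i) If a line has $\rho_e>\rho_*$, then $S\le2.81/r_e$. If this line has the largest variance, then $2\le rS\le2.81$.

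(ii) For every $\rho\in(0,\rho_*)$ and all sufficiently large $n$, there is a ring in which the line of largest variance has $\rho_e=\rho$, and $rS\ge(1-\rho)(n-1)$.

*Proof:* (i) Scale so that $l_e=1$. Write $1/r_e=1+k$, so that $0\le k<k_*$, and put

$$
f_k(\theta)=1-\cos\theta+k\theta^2/2 .
$$

Let $\alpha$ be the minimizer in (2). Then $\alpha_e=1$ and $\sum_{e'\ne e}l_{e'}\alpha_{e'}^2=k$. Since the cosine is at most one,

$$
t\mapsto U(x+t\alpha)-f_k(x_e+t)\quad\text{is concave for every }x. \tag{5}
$$

Taking $x=0$ gives $U(t\alpha)\le f_k(t)$.

Fix $h>\max_{[0,\theta_*]}f_k$. Let $I\supset[0,\theta_*]$ be an open interval on which $f_k<h$. For $\theta\in I$ we have $\theta\alpha\in\Omega_h$, so

$$
F(\theta):=\inf\{U(x):\ x\in\Omega_h,\ x_e=\theta\}\in[0,f_k(\theta)].
$$

Fix $\theta_0\in I$ and $h_0\in(f_k(\theta_0),h)$. Let $Y$ be the set of $x\in\Omega_h$ with $x_e=\theta_0$ and $U(x)<h_0$. The function $U$ is globally Lipschitz. Therefore, for small $|t|$, the shift by $t\alpha$ keeps $Y$ inside $\Omega_h$, and the shift by $-t\alpha$ takes all near-minimizers at $\theta_0+t$ into $Y$. Consequently

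$$
F(\theta_0+t)=\inf_{x\in Y}U(x+t\alpha).
$$

By (5), $F-f_k$ is locally concave, and hence concave on $I$. It is nonpositive and vanishes at $0$, so it is nonincreasing on $[0,\theta_*]$.

Since $f_k'(\theta_*)=(k-k_*)\theta_*<0$, there is a $\theta_1\in(0,\theta_*)$ with $F(\theta_*)<F(\theta_1)$. Choose $z\in\Omega_h$ with $z_e=\theta_*$ and $U(z)<F(\theta_1)$. A path from $z$ to $0$ in $\{U<F(\theta_1)\}$ would stay in $\Omega_h$ and cross the hyperplane $x_e=\theta_1$. This is impossible, so $z$ is trapped and $\Delta^+\le h$.

Finally, $f_k/(1+k)$ is nondecreasing in $k$, and $f_{k_*}$ is nondecreasing on $[0,\infty)$. Therefore

$$
r_eS\le\frac{f_{k_*}(\theta_*)}{1+k_*}=2.801\ldots .
$$

The lower bound $rS\ge2$ is Theorem 3.2.

(ii) Put $k=1/\rho-1>k_*$ and $N=n-1$. Take a ring with one line $e$ of capacity one and $N$ lines of capacity $kN$. Then $r_e=\rho_e=\rho$, and $r=r_e$ for large $N$.

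For $h<kN$, the $N$ strong lines have angles in $(-\pi/2,\pi/2)$ on $\overline{\Omega_h}$. At a critical point they carry equal flows, so their angles are equal. With $\theta=x_e$, the flow balance reads

$$
\sin\theta+kN\sin(\theta/N)=0,\qquad |\theta|<N\pi/2. \tag{6}
$$

This forces $|\theta|\le\pi/(2k)$. For large $N$ and nonzero $\theta$ in this range, $kN\sin(\theta/N)/\theta>k_*\ge-\sin\theta/\theta$. Hence $\theta=0$. Thus $S\ge kN$, and $rS\ge(1-\rho)N$. $\square$

The worst-case error of the variance metric therefore jumps at $\rho_*$ from a factor of at most $1.41$ to a factor of order $n$.

## 5 Hardness of improving the variance metric

One might hope to remove the factor $n$ by using the whole variance matrix, minimum cuts, or convex programs. We show that no polynomial-time method can do so unless P = NP.

The reduction is from Max-Cut, which is NP-complete (Garey et al., 1976). Given a simple graph $G$ on $q$ vertices and an integer $1\le K\le q^2$, it asks whether some $s\in\{\pm1\}^q$ has $\operatorname{cut}(s)\ge K$. Here $\operatorname{cut}(s)$ counts the edges whose ends have opposite signs. By adding isolated vertices, we may assume that $q$ is large. All constants in $O(\cdot)$ are absolute, and $c$ denotes positive absolute constants.

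The idea is to tune one line to the threshold of Section 4 and to attach $q$ nodes to its ends. These nodes become bistable only when the angle of the line is near $\theta_*$. They create a second well exactly when their states encode a large cut.

### 5.1 A reduced energy function

Define

$$
\phi(y)=\tfrac23y+2\cos(\theta_*/2)\sin y,\qquad \cos(\theta_*/2)=-0.6256\ldots .
$$

All zeros of $\phi$ lie in $(-\pi,\pi)$. The nonzero ones solve $\sin y/y=0.532\ldots$, and this value is less than $2/\pi$. So $\phi$ has exactly three zeros, $0$ and $\pm y_*$, with $\pi/2<y_*<\pi$. All three are simple, and $\phi'(y_*)>0$. Put

$$
\beta=-\frac{2\sin(\theta_*/2)\sin y_*\sin2y_*}{\phi'(y_*)}>0,\qquad \zeta=q^{-4},\qquad W=q^{17}.
$$

Choose a rational number $B$ such that $B_0=B-Wk_*$ satisfies

$$
\big|B_0\theta_*+q\sin(\theta_*/2)\cos y_*-\beta\zeta(K-\tfrac12)\big|\le\zeta^2. \tag{7}
$$

This requires only $O(\log q)$ digits of fixed constants, which bisection provides in polynomial time. Note that $0<B_0=O(q)$.

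For $z=(\theta,y)\in\mathbb R^{1+q}$, define

$$
V(z)=W(1-\cos\theta)+\frac B2\theta^2+\sum_{i=1}^q\Big(2-2\cos\frac\theta2\cos y_i+\frac{y_i^2}3\Big)+\zeta\sum_{ij\in G}\big(1-\cos(y_i-y_j)\big).
$$

**Lemma 5.1.**

(i) If every cut has fewer than $K$ edges, then $\|\nabla V(z)\|_\infty\le\zeta^2$ implies $\|z\|_\infty\le1$.

(ii) If some cut has at least $K$ edges, then there is a closed box $\mathcal B\subset[-5,5]^{1+q}$ with $0\notin\mathcal B$ and $\min_{\partial\mathcal B}V\ge\min_{\mathcal B}V+q^{-26}$.

*Proof:* The derivatives of $V$ are

$$
\begin{aligned}
\partial_\theta V&=W(\sin\theta+k_*\theta)+R(z),\qquad R(z):=B_0\theta+\sin\tfrac\theta2\sum_i\cos y_i,\\
\partial_{y_i}V&=\tfrac23y_i+2\cos\tfrac\theta2\sin y_i+\zeta\sum_{j\sim i}\sin(y_i-y_j).
\end{aligned}
$$

On $[0,\infty)$, the function $\sin\theta+k_*\theta$ has only a simple zero at $0$ and a double zero at $\theta_*$. Hence

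$$
\sin\theta+k_*\theta\ge c\min\{\theta,(\theta-\theta_*)^2\}\qquad(\theta\ge0). \tag{8}
$$

We first show how $R$ measures a cut. Suppose that $\theta=\theta_*+O(\zeta^2)$ and $|\partial_{y_i}V|\le\zeta^2$ for all $i$. Suppose also that $y_i=s_iy_*+u_i$, with $s_i=\pm1$ and $u_i=O(q\zeta)$. Let $\nu_i$ be the number of neighbours of $i$ with the opposite sign. Expanding $\partial_{y_i}V$ gives

$$
\phi'(y_*)u_i=-\zeta s_i\nu_i\sin2y_*+O(q^2\zeta^2).
$$

We also have $\cos y_i=\cos y_*-s_iu_i\sin y_*+O(q^2\zeta^2)$ and $\sum_i\nu_i=2\operatorname{cut}(s)$. Summing over $i$ and using (7) yields

$$
R(z)=\beta\zeta\big(K-\tfrac12-\operatorname{cut}(s)\big)+O(\zeta/q). \tag{9}
$$

(i) Since $V$ is even, we may assume $\theta\ge0$. Then $R\ge-q$, so $W(\sin\theta+k_*\theta)\le q+1$. By (8), either $\theta=O(\zeta^2)$ or $\theta=\theta_*+O(\zeta^2)$.

In the first case, $\frac23y_i+2\sin y_i=O(q\zeta)$. The left side is coercive and has only one zero, which is simple and lies at $0$. So $y_i=O(q\zeta)$, and the conclusion holds.

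In the second case, $\phi(y_i)=O(q\zeta)$. Thus $y_i=s_iy_*+O(q\zeta)$ with $s_i\in\{0,\pm1\}$. If some $s_i=0$, then $\sum_i\cos y_i\ge q\cos y_*+1-o(1)$, and (7) gives $R\ge\sin(\theta_*/2)-o(1)$. Otherwise (9) gives $R\ge\beta\zeta/3$. In either event $\partial_\theta V\ge R>\zeta^2$, a contradiction.

(ii) Let $\operatorname{cut}(s)\ge K$. Choose an absolute constant $\varrho\in(0,1)$ such that $\phi'\ge c$ within distance $\varrho$ of $\pm y_*$. Put

$$
\Theta=[\theta_*,\theta_*+1/q],\qquad Y=\{y:\ |y_i-s_iy_*|\le\varrho\ \text{for all }i\},\qquad\mathcal B=\Theta\times Y .
$$

For $\theta\in\Theta$, the Hessian of $V(\theta,\cdot)$ on $Y$ differs from $\operatorname{diag}(\phi'(y_i))$ by $O(1/q)$ in norm. So $V(\theta,\cdot)$ is uniformly strongly convex on $Y$. Denote its minimizer by $y(\theta)$ and its minimum by $F(\theta)$.

At the minimizer, $(y_i-s_iy_*)\partial_{y_i}V\le0$. This gives $y_i(\theta)=s_iy_*+O(|\theta-\theta_*|+q\zeta)$. In particular, the minimizer is at distance at least $\varrho/2$ from $\partial Y$. Strong convexity then gives

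$$
V\ge\min_{\mathcal B}V+c\qquad\text{on }\Theta\times\partial Y .
$$

By (9), $\partial_\theta V(\theta_*,y(\theta_*))\le-\beta\zeta/3$. Moreover $|\partial_\theta^2V|\le2W$. Increasing $\theta$ by $\beta\zeta/(6W)$ shows that

$$
\min_{\mathcal B}V\le F(\theta_*)-\frac{\beta^2\zeta^2}{36W}\le F(\theta_*)-q^{-26}.
$$

Finally, (8) gives $\partial_\theta V\ge cW(\theta-\theta_*)^2-q$ on $\mathcal B$. Integrating over $\Theta$ yields $F(\theta_*+1/q)\ge F(\theta_*)$. These estimates cover all faces of $\mathcal B$. $\square$

### 5.2 Realization by power networks

Introduce *terminals* $o,p,1,\dots,q$, with angles $0$, $\theta$ and $\theta/2+y_i$. For a pair $a$ of terminals, let $z_a$ denote the difference of their angles. Then

$$
\zeta^{-1}V(z)=\sum_{\text{links }a}\ell_a(1-\cos z_a)+\frac12\sum_{\text{springs }a}\kappa_az_a^2 ,
$$

with the following coefficients.

| Pair $a$ | Link capacity $\ell_a$ | Spring constant $\kappa_a$ |
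|---|---|---|
| $op$ | $q^{21}$ | $q^4(B-q/6)$ |
| $oi$ and $ip$, for each $i$ | $q^4$ | $q^4/3$ |
| $ij\in G$ | $1$ | no spring |

All coefficients lie in $[1,q^{21}]$. Let $N\ge q^{C_0}$ be an integer, where $C_0$ is a sufficiently large absolute constant. Put $n_a=\lceil N/\kappa_a\rceil$ and $\kappa_a'=N/n_a$, so that $0\le\kappa_a-\kappa_a'\le\kappa_a^2/N$. We build two unloaded networks.

**Network I.** Each terminal is a path of lines of capacity $N$, with one node for each link and each spring incident with it. Link $a$ is one line of capacity $\ell_a$. Spring $a$ is a path of $n_a$ lines of capacity $N$. The maximum degree is three, and $n\le4qN$.

**Network II.** All capacities are one. Each terminal is a clique on $N$ nodes. Link $a$ consists of $\ell_a$ disjoint lines between the two cliques. Spring $a$ is a chain of $n_a$ perfect matchings, passing through $n_a-1$ new cliques on $N$ nodes. Here $n\le4qN^2$. (Taylor (2015) also uses cliques to replace weights.)

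In both networks, $n\ge N/q^{21}$.

**Lemma 5.2.** In both networks, $S\le q^{22}$ if some cut of $G$ has at least $K$ edges, and $S\ge N/100$ otherwise.

*Proof:* We write $A\lesssim A'$ for $|A|\le q^CA'$, where $C$ is an absolute constant that does not depend on $C_0$.

Call the lines of the links *weak* and all other lines *strong*. The strong lines form a connected spanning subgraph. Put

$$
\mathcal E(x,x')=\sum_{e\text{ strong}}l_ex_ex_e',\qquad\mathcal E(x)=\mathcal E(x,x).
$$

Let $z(x)=(\theta,y)$ be determined by the mean values of $x$ on the terminals, after a shift that makes the mean on $o$ zero. Conversely, let $\iota(z)$ be the angle vector that equals the terminal angle on each terminal, is constant on each clique, and interpolates linearly along the springs. Since $\kappa_a'\le\kappa_a$ and $1-\cos t\le t^2/2$,

$$
\zeta U(\iota(z))\le V(z). \tag{10}
$$

**Step 1: the strong lines are stiff.** We claim that

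$$
|x_e|\le3\sqrt{\mathcal E(x)/N}\quad(e\text{ strong}),\qquad x_u-\bar x_t\lesssim\sqrt{\mathcal E(x)/N}\quad(u\text{ in terminal }t), \tag{11}
$$

where $\bar x_t$ is the mean on terminal $t$.

In Network I this is immediate. In Network II, each clique satisfies $\sum_{u<v}(x_u-x_v)^2=N\sum_u(x_u-\bar x)^2$. Each matching contributes to $\mathcal E(x)$ at least $N$ times the squared difference of the means of its two cliques. These two facts give (11).

Let $x_a$ be the difference of $x$ across spring $a$. It is taken between the end nodes in Network I and between the terminal means in Network II. The Cauchy–Schwarz inequality and telescoping give

$$
\mathcal E(x)\ge\sum_a\kappa_a'x_a^2,\qquad\mathcal E(x,\iota(z'))=\sum_a\kappa_a'x_az_a'. \tag{12}
$$

By (11) and (12), the coordinates of $z(x)$ and the angles of the weak lines are all $\lesssim\sqrt{\mathcal E(x)}$.

Put $h=N/100$. If all strong lines have $|x_e|\le1$, then $U(x)\ge\frac25\mathcal E(x)$. If also $U(x)\le h$, then (11) improves this to $|x_e|\le3/\sqrt{40}<1/2$. By connectedness, on all of $\overline{\Omega_h}$ we have

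$$
|x_e|\le\tfrac12\quad(e\text{ strong}),\qquad\mathcal E(x)\le\tfrac52U(x). \tag{13}
$$

In particular, $\overline{\Omega_h}$ is bounded.

**Step 2: comparison with $V$.** Suppose that $\mathcal E(x)\lesssim1$, and put $z=z(x)$. By (11), the angle of each weak line and each $x_a$ differs from the corresponding $z_a$ by $\lesssim N^{-1/2}$. The total capacity of the weak lines is $\lesssim1$.

On strong lines, $x_e^2\lesssim1/N$, and

$$
1-\cos x_e\ge\tfrac12x_e^2(1-x_e^2),\qquad|\sin x_e-x_e|\le|x_e|^3 .
$$

For a unit coordinate vector $z'$, the Cauchy–Schwarz inequality gives

$$
\sum_{e\text{ strong}}l_e|x_e|^3|\iota(z')_e|\le\max_{e\text{ strong}}x_e^2\,\sqrt{\mathcal E(x)\,\mathcal E(\iota(z'))}\lesssim1/N .
$$

Combining these estimates with (12), we obtain

$$
\zeta U(x)\ge V(z)-q^CN^{-1/2},\qquad
\zeta\nabla U(x)^\top\iota(z')-\nabla V(z)^\top z'\lesssim N^{-1/2}. \tag{14}
$$

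**Step 3: all cuts are smaller than $K$.** Let $x\in\overline{\Omega_h}$ be a critical point. By (13),

$$
0=x^\top\nabla U(x)\ge\tfrac12\mathcal E(x)-\sum_{e\text{ weak}}l_e|x_e| .
$$

The last sum is $\lesssim\sqrt{\mathcal E(x)}$, so $\mathcal E(x)\lesssim1$. For large $C_0$, (14) gives $\|\nabla V(z(x))\|_\infty\le\zeta^2$. By Lemma 5.1(i), $\|z(x)\|_\infty\le1$. Every weak line then has $|x_e|\le2+o(1)<\pi$, and (3) gives $x=0$. Thus $\Delta^-\ge N/100$.

**Step 4: some cut has at least $K$ edges.** Let $z^0$ minimize $V$ on the box $\mathcal B$, and put $x^0=\iota(z^0)$. On the segment from $0$ to $z^0$ we have $V\le q^{18}$. By (10), $U\le q^{22}$ on the segment from $0$ to $x^0$.

Put $h'=(V(z^0)+q^{-27})/\zeta$, so that $U(x^0)<h'<h$. Suppose that a path in $\{U<h'\}$ joins $x^0$ to $0$. It lies in $\Omega_h$, and it contains a point $x$ with $z(x)\in\partial\mathcal B$. At this point $\mathcal E(x)\lesssim1$ by (13). Lemma 5.1(ii) and (14) then give

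$$
\zeta U(x)\ge V(z^0)+q^{-26}-q^CN^{-1/2}>\zeta h',
$$

a contradiction. So $x^0$ is trapped, and $\Delta^+\le q^{22}$.

Lemma 3.1 completes the proof. $\square$

**Theorem 5.3.** Fix $\varepsilon>0$. Consider unloaded networks under Assumption 2.1, with $m_i=d_i=1$. It is NP-hard to approximate the stability margin

(i) within a factor $n^{1-\varepsilon}$, when the maximum degree is three and the capacities are integers bounded by a polynomial in $n$;

(ii) within a factor $n^{1/2-\varepsilon}$, when all capacities are one.

Under the exponential time hypothesis (Impagliazzo and Paturi, 2001), there is a constant $C$ such that no polynomial-time algorithm achieves the factor $n/(\log n)^C$ in case (i), or $\sqrt n/(\log n)^C$ in case (ii).

*Proof:* The two bounds in Lemma 5.2 have ratio $N/(100q^{22})$. This is at least $n/(400q^{23})$ for Network I, and at least $\sqrt n/(400q^{23})$ for Network II.

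Take $N$ to be a sufficiently large fixed power of $q$. The networks are then constructed in polynomial time, and $400q^{23}<n^\varepsilon$. An approximation within the stated factor would decide Max-Cut.

Under the exponential time hypothesis, there is a $c>0$ such that Max-Cut cannot be decided in time $2^{O(q^c)}$. Take $N=2^{\lceil q^c\rceil}$. Time polynomial in $n$ is then $2^{O(q^c)}$, while $400q^{23}$ is bounded by a fixed power of $\log n$. $\square$

Together with Theorem 3.2, this settles Problem 2.3 for unloaded networks, up to a factor $n^\varepsilon$. It also limits the energy function method. Unless P = NP, any polynomial-time procedure that certifies an energy level below the critical energy is conservative by a factor exceeding $n^{1-\varepsilon}$ on some networks.

**Remark 5.4.** The order $\sqrt n$ in Theorem 3.2(ii) is attained. Fix an instance with no cut of size $K$, and let $N\to\infty$ in Network II. Using $\iota(z)$ as a test vector in (2) shows that $r$ stays bounded away from zero, while $S\ge N/100$ is of order at least $\sqrt n$.

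**Remark 5.5.** Theorem 5.3 is a worst-case result, and its networks are finely tuned. They have either large degrees or widely different capacities. One of these features is necessary. If the maximum degree is $d_{\max}$, then (4) and $r\le1/w_{\min}$ give $rS\le2d_{\max}w_{\max}/w_{\min}$.

## 6 Case study

**Example 6.1.** Take the ring of Theorem 4.1(ii) with $N=100$, once with $k=0.21$ and once with $k=0.22$. Corresponding line variances in the two rings differ by less than five percent.

In the first ring, $\rho_e=1/1.21>\rho_*$, so $S\le3.41$. In the second, every solution of (6) has $|\theta|<7.2$, and $22\sin(\theta/100)/\theta>0.219>k_*$ in this range. Hence $S\ge22$. Two networks with nearly the same line variances can thus have very different exponents of the mean exit time.

**Example 6.2.** Consider the unloaded Case 2 of the Shandong network in Wang et al. (2021), where all capacities are $10$ and $\eta=1$. The largest variance is $0.050$, and it occurs in single lines. Theorem 3.2 and (4) give $S=20$ exactly.

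Now consider the meshed part $e_9,\dots,e_{29}$ as a network by itself, which leaves its line variances unchanged. The largest tabulated variance is $0.0430$, so $r\approx0.086$ and $\rho_e\approx0.86>\rho_*$. Theorem 4.1 gives $23.2\le S\le32.8$, without the computation of any unstable equilibrium point. The cut bound (4) is at least $40$ here.

## 7 Conclusion

For unloaded lossless networks with a uniform disturbance-damping ratio, the largest line variance determines the stability margin within a factor $n-1$. The factor is $O(\sqrt n)$ for identical lines, and at most $1.41$ when the line of largest variance is above the cycle-space threshold $\rho_*$. Unless P = NP, no polynomial-time metric improves the first two factors by a power of $n$.

The networks in the reduction are not planar in general. Whether the same hardness holds for planar networks remains open.

## A Appendix: proof of Lemma 3.1

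The argument follows the scheme of Freidlin and Wentzell. Put $T=\eta/2\le1$, and let $\mathcal L$ be the generator of (1). Constants may depend on the network but not on $T$. Without noise, $\dot H=-\omega^\top D\omega$, and the set $\mathcal A$ is open and invariant.

### A.1 The lower bound

Fix $0<h<\Delta^-$. The set $O=\{(x,\omega):x\in\Omega_h,\ H<h\}$ is the component of $\{H<h\}$ that contains the origin. It is bounded and forward invariant, so $O\subset\mathcal A$ by LaSalle's principle.

Conversely, a state of $\mathcal A$ with $H<h$ lies in $O$, because its trajectory stays in $\{H<h\}$. As $O$ is relatively closed in $\{H<h\}$, the same holds for states of $\overline{\mathcal A}$. Hence $H\ge h$ on $\partial\mathcal A$.

Fix $a\in(0,1)$, and put

$$
\widetilde H=H+\epsilon\,\omega^\top M\nabla U,\qquad\varphi=e^{a\widetilde H/T},\qquad v=\omega+\epsilon\nabla U .
$$

A direct calculation gives

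$$
\frac{T\mathcal L\varphi}{a\varphi}=T\operatorname{tr}(DM^{-1})-\omega^\top D\omega+a\,v^\top Dv+\epsilon\big(\omega^\top M\nabla^2U\,\omega-\omega^\top D\nabla U-|\nabla U|^2\big).
$$

For small $\epsilon>0$, the right side is at most $T\operatorname{tr}(DM^{-1})-c(|\omega|^2+|\nabla U|^2)$.

The point $0$ is nondegenerate, and it is the only critical point in $\overline{\Omega_h}$. Thus $\widetilde H\le C(|\omega|^2+|\nabla U|^2)$ on $\overline O$. Wherever $\mathcal L\varphi>0$ in $\overline O$, the ratio $\widetilde H/T$ is therefore bounded. It follows that $\mathcal L\varphi\le C_1$ on $\overline O$.

On $\partial O$ we have $\widetilde H\ge h-C_2\epsilon$, where $C_2$ is independent of $a$ and $\epsilon$. Dynkin's formula for the exit time from $O$, which is at most $\tau$, gives

$$
e^{a(h-C_2\epsilon)/T}\le1+C_1\mathbb E\tau .
$$

Let $T\to0$, then $\epsilon\to0$, and then $a\to1$. We obtain $\liminf T\ln\mathbb E\tau\ge h$.

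### A.2 The upper bound

Let $\mathcal O$ be the complement of $\overline{\mathcal A}$. This set is open and invariant. If $z$ is trapped, then $(z,0)\in\mathcal O$, because $H$ does not increase along trajectories.

Fix $h>\Delta^+$. There is a path in $\Omega_h\times\{0\}$ from the origin to $\mathcal O$. It contains a state $\xi=(x,0)$ in $\overline{\mathcal A}\cap\overline{\mathcal O}$. In particular, $\inf_{\partial\mathcal A}H\le H(\xi)<h$.

Consider the controlled system $M\ddot x+D\dot x+\nabla U(x)=u$, with cost $J(u)=\frac14\int u^\top D^{-1}u\,\mathrm dt$. We use two kinds of controls.

(a) Let two states be at distance $\epsilon$. Interpolating between their free trajectories with a smooth cutoff steers the first state to the time-one image of the second. The cost is $O(\epsilon^2)$, uniformly, because the vector field is globally Lipschitz. In particular, any two states near the origin can be joined at small cost.

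(b) Let $(x',\omega')\in\mathcal A$. Running its trajectory backwards leads from a state arbitrarily near the origin to $(x',-\omega')$. The control is $u=2D\dot x$, and its cost is $\int\dot x^\top D\dot x\,\mathrm dt\le H(x',\omega')$.

Apply (b) with $(x',\omega')$ close to $\xi$. Then $(x',-\omega')$ is also close to $\xi$, and (a) leads from there into $\mathcal O$. Thus every state of $\mathcal A$ can be steered into $\mathcal O$, by way of a neighbourhood of the origin, at a cost below a fixed number $h_1<h$.

The dynamics are invariant under translations of $x$ by $p\in2\pi\mathbb Z^n$. Let $\mathcal Z$ be the closure of the union of all translates $\mathcal A+p$. By (a), from every state of $\mathcal Z$ there is a control of cost less than $h$ whose trajectory visits $\mathcal A+p$ and then $\mathcal O+p$, for some $p$. Distinct translates of $\mathcal A$ are disjoint. So neither this trajectory nor any translate of it is contained in $\mathcal A$.

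The two visited sets are open. By Gronwall's inequality, the visits persist for all nearby initial states and for all noise paths $\sqrt{2T}D^{1/2}\mu$ uniformly close to $\int u\,\mathrm dt$. By Schilder's theorem (Dembo and Zeitouni, 1998, Theorem 5.2.3), the probability of any such tube is at least $e^{-(J(u)+o(1))/T}$.

Write $E_{\rm kin}=\frac12\omega^\top M\omega$. Since $\nabla U$ is bounded, $\mathcal LE_{\rm kin}\le C-cE_{\rm kin}$. Choose $C_3$ such that $\mathcal LE_{\rm kin}\le-1$ whenever $E_{\rm kin}\ge C_3$.

The set $\mathcal Z\cap\{E_{\rm kin}\le C_3\}$ is compact modulo translations. A finite cover therefore yields a time $t_0$ with the following property. For small $T$, from every state of $\mathcal A$ with $E_{\rm kin}\le C_3$, the process leaves $\mathcal A$ by time $t_0$ with probability at least $e^{-h/T}$.

After each unsuccessful trial of length $t_0$, wait until $E_{\rm kin}\le C_3$ and try again. By Dynkin's formula, each waiting time has mean at most $C_3+Ct_0$. The strong Markov property now gives $\mathbb E\tau\le C_4e^{h/T}$. Hence $\limsup T\ln\mathbb E\tau\le h$. $\square$
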